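# ONE CORRECTED BOOTSTRAP GIVES EXACT CONFIDENCE LEVELS TO UNIFORM BANDS IN KERNEL ESTIMATION

Claude

*Autonomous unpublished manuscript*

Deheuvels [9] showed that one bootstrap resample evaluates the sup-norm deviation of a kernel estimator up to a factor tending to 1, when the window volume $h$ satisfies $h\to0$ and $nh/\log n\to\infty$. The resulting band has no confidence level. We show that, for the same bandwidths, one resample yields a band of any prescribed asymptotic level for the mean of the estimator. The resample is corrected by two Legendre transforms, so that it imitates a multiplier with moment generating function $e^t-t$, although no such multiplier exists. The true and the corrected deviations are then asymptotically independent Gumbel variables with the same centering. We treat density estimators and numerators of regression estimators with bounded responses, in any dimension, for a class of compactly supported kernels that includes the Lipschitz and the uniform ones. In density estimation it suffices that the density be continuous and positive near the estimation box. Without the correction, Efron's bootstrap gives the wrong level unless $nh/\log^2n\to\infty$.

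*Keywords:* kernel estimation, bootstrap, confidence bands, saddlepoint methods, extreme values, Poisson processes

*Classification:* 62G07, 62G09, 62G15, 60F10, 60G70

## 1. KERNEL ESTIMATORS AND THEIR DEVIATIONS

Consider independent copies $(\mathbf X_i,\mathbf Y_i)$, $i\ge1$, of a random vector $(\mathbf X,\mathbf Y)\in\mathbb R^p\times\mathbb R^q$, and a measurable function $\psi:\mathbb R^q\to\mathbb R$. Let $\mathbf I$ and $\mathbf J$ be nondegenerate compact boxes in $\mathbb R^p$, with $\mathbf I$ in the interior of $\mathbf J$. For $h=h_n>0$, put
$$
k_i(\mathbf x)=\psi(\mathbf Y_i)K\Big(\frac{\mathbf x-\mathbf X_i}{h^{1/p}}\Big),\qquad
r_n(\mathbf x)=\frac1{nh}\sum_{i=1}^nk_i(\mathbf x),\qquad
\mathcal D_n=\sup_{\mathbf x\in\mathbf I}|r_n(\mathbf x)-\mathbb Er_n(\mathbf x)|.
$$
For $\psi\equiv1$, $r_n$ is the kernel density estimator. In general it is the numerator of the Nadaraya–Watson estimator. Our assumptions are as follows.

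**(F.1)** $\psi$ is bounded, $\mathbf X$ has a bounded density $f$ on $\mathbf J$, and $g(\mathbf x):=f(\mathbf x)\mathbb E(\psi^2(\mathbf Y)\mid\mathbf X=\mathbf x)$ is bounded away from $0$ on $\mathbf J$.

**(F.2)** The essential supremum of $g$ over the $\delta$-neighborhood of $\mathbf I$ tends to $M:=\operatorname{ess\,sup}_{\mathbf I}g$ as $\delta\downarrow0$.

**(K.1)** $K$ is a bounded Borel function with compact support, and $\int K=1$.

**(K.2)** Let $\omega(y,r)=\sup_{|t|<r}|K(y+t)-K(y)|$. There are $\beta\in(0,2]$ and $c,C>0$ such that, for $0<r\le1$ and $|t|\le1$,
$$
\int\omega(y,r)^2\,dy\le Cr^\beta,\qquad\int|K(y+t)-K(y)|^2\,dy\ge c|t|^\beta .
$$

**(H.1)** $h_n\to0$.

**(H.2)** $nh_n/\log n\to\infty$.

Continuity of $g$ implies (F.2), but is not required. Under (K.1), condition (K.2) holds with $\beta=2$ for Lipschitz kernels, and with $\beta=1$ for normalized indicators of convex bodies. To obtain the lower bounds, repeat the shift $t$ until the supports are disjoint, and use the triangle inequality in $L^2$ or $L^1$, respectively. Throughout, we write
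$$
L=\log(1/h_n),\qquad\sigma^2=M\int K^2 .
$$

Extending Deheuvels and Derzko [10], Deheuvels [9] showed, under (H.1–2) and his own conditions on the distribution and the kernel, that one bootstrap replicate $\mathcal D_n^*$ satisfies $\mathcal D_n^*/\mathcal D_n\to1$ in probability. The band $r_n\pm\mathcal D_n^*$ is called a *certainty band*, because no level is attached to it (Remark 2.3 of [9]). This suggests the following question.

*Can one resample also deliver a prescribed confidence level, for all bandwidths allowed by (H.1–2), and without smoothness of the density?*

The answer requires locating $\mathcal D_n$ to within a relative error $o(1/L)$. At that precision its centering depends on the behavior of $g$ near its maximum, as in the limit laws of Giné, Koltchinskii and Sakhanenko [12], which extend those of Bickel and Rosenblatt [2]. It also involves more and more terms of a Cramér series as $nh$ approaches $\log n$; see Anderson, Coles and Hüsler [1] for independent Poisson counts.

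The bootstrap results known to us stop well short of (H.2). The couplings of Chernozhukov, Chetverikov and Kato [5, 6] reach this precision, when $L\asymp\log n$, for $nh\gg\log^7n$. For maxima of sums of random vectors, Deng and Zhang [11] lowered the corresponding exponent to 5. Under nondegenerate covariances it is 3, up to further logarithmic factors [7].

Further refinements match or estimate finitely many moments. Following Liu [16], one may use multipliers with third moment 1; see Koike [14], and Cattaneo, Masini and Underwood [3], who point out that no multiplier matches the fourth moment as well. Jirak and Peer [13] estimate Edgeworth corrections of any fixed order for a maximum. Their number of coordinates is polynomial in the sample size, which here would mean that $nh$ is at least a power of $1/h$. The correction in §2 matches the entire Cramér series at once.

## 2. CORRECTED RESAMPLES

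We draw weights $Z_1,\dots,Z_n$, independently of the data, by one of the two schemes used in [9].

**(R.1)** The $Z_i$ are iid with mean 1, variance 1, and a moment generating function that is finite near $0$. We put $\Lambda(t)=\log\mathbb Ee^{t(Z_1-1)}$.

**(R.2)** $(Z_1,\dots,Z_n)$ is multinomial with $n$ trials and equal probabilities (Efron's bootstrap). We put $\Lambda(t)=e^t-1-t$.

Set $S^*(\mathbf x)=\sum_i(Z_i-1)k_i(\mathbf x)$ and $\mathcal D_n^*=(nh)^{-1}\sup_{\mathbf I}|S^*|$. Unlike [9], we do not renormalize the weights in (R.1).

To motivate the correction, let the sample size be Poisson with mean $n$, and let the $Z_i-1$ be iid with cumulant generating function $\Lambda$. The true deviation $\sum k_i-n\mathbb Ek_1$ and the resampled one $S^*$ then have the unconditional cumulant generating functions
$$
n\mathbb E\big(e^{tk_1}-1-tk_1\big)\qquad\text{and}\qquad n\mathbb E\big(e^{\Lambda(tk_1)}-1\big).
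$$
These would agree if $\Lambda$ were equal to
$$
\Lambda_0(t):=\log(e^t-t).
$$
No random variable has this cumulant generating function. Its second and fourth moments would force the values $\pm1$, and its first and third moments, $0$ and $1$, would then be equal. Nevertheless $\Lambda_0''>0$ on $[-1,1]$, so that $\Lambda_0$ can be used in a Legendre transform.

Let $\bar k=\sup|\psi|\sup|K|$. Fix $0<\tau\le1/\bar k$ such that $\Lambda$ is finite in a neighborhood of $[-\tau\bar k,\tau\bar k]$. Under (R.2) one may take $\tau=1/\bar k$. With $\varsigma\in\{-1,1\}$ denoting the sign of $S^*(\mathbf x)$, define
$$
\mathcal E(\mathbf x)=\max_{|t|\le\tau}\Big\{tS^*(\mathbf x)-\sum_{i=1}^n\Lambda(tk_i(\mathbf x))\Big\},\tag{1}
$$
$$
\widetilde S(\mathbf x)=\inf_{0<t\le\tau}\frac1t\Big\{\mathcal E(\mathbf x)+\sum_{i=1}^n\Lambda_0(\varsigma tk_i(\mathbf x))\Big\},\qquad
\widetilde{\mathcal D}_n=\frac1{nh}\sup_{\mathbf x\in\mathbf I}\widetilde S(\mathbf x).\tag{2}
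$$
Formula (1) is the exponent of a saddlepoint approximation to the resampling distribution, of the kind introduced by Davison and Hinkley [8]. Formula (2) converts this exponent back into a deviation, with $\Lambda_0$ in place of $\Lambda$. No pilot estimator or second bandwidth is involved.

**Theorem 2.1.** *Assume (F.1–2), (K.1–2), (H.1–2), and either (R.1) or (R.2). Let $d_n$ be the $e^{-1}$-quantile of $\mathcal D_n$. For fixed $B\ge1$, let $\widetilde{\mathcal D}_n^{(1)},\dots,\widetilde{\mathcal D}_n^{(B)}$ be computed from the same data and independent weight vectors. Then $d_n\sim\sigma\{2L/(nh)\}^{1/2}$, and*
$$
2L\Big(\log\frac{\mathcal D_n}{d_n},\log\frac{\widetilde{\mathcal D}_n^{(1)}}{d_n},\dots,\log\frac{\widetilde{\mathcal D}_n^{(B)}}{d_n}\Big)\xrightarrow{d}(G_0,\dots,G_B),\tag{3}
$$
*where the $G_j$ are independent and $\mathbb P(G_j\le s)=\exp(-e^{-s})$.*

The unknown $d_n$ cancels in the ratio $\mathcal D_n/\widetilde{\mathcal D}_n$, and this answers the question.

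**Corollary 2.2.** *Under the assumptions of Theorem 2.1, for each $\alpha\in(0,1)$,*
$$
\mathbb P\Big(|r_n(\mathbf x)-\mathbb Er_n(\mathbf x)|\le\Big(\frac{1-\alpha}\alpha\Big)^{1/(2L)}\widetilde{\mathcal D}_n\ \text{ for all }\mathbf x\in\mathbf I\Big)\to1-\alpha.\tag{4}
$$
*Moreover, the corrected bootstrap is consistent in distribution:*
$$
\sup_{t}\big|\mathbb P(\widetilde{\mathcal D}_n\le t\mid\text{data})-\mathbb P(\mathcal D_n\le t)\big|\xrightarrow{\mathbb P}0.\tag{5}
$$

The next statement shows that the correction cannot be omitted.

**Proposition 2.3.** *Under the assumptions of Theorem 2.1, suppose that $\psi\equiv1$, that $f$ is continuous on $\mathbf J$, and that (R.2) is used. Then*
$$
2L\log\frac{\mathcal D_n^*}{\widetilde{\mathcal D}_n}=(1+o_{\mathbb P}(1))\Delta_n,\qquad\Delta_n=\frac{L^2}{nh}\,\frac{\int K^4}{2M(\int K^2)^2}.
$$
*Hence, with $\mathcal D_n^*$ in place of $\widetilde{\mathcal D}_n$, the probability in (4) equals $\{1+\frac\alpha{1-\alpha}e^{-\Delta_n}\}^{-1}+o(1)$. It tends to $1-\alpha$ if and only if $nh/\log^2n\to\infty$.*

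**Remark 2.4.** For asymptotically normal statistics, the idea of building a pivot from a single resample is due to Lam [15], whose interval pays for it with a Student quantile on one degree of freedom. In (4) nothing is lost to first order, since the half-width is $(1+o_{\mathbb P}(1))\mathcal D_n$. With more resamples, the factor $L$ can be avoided: by (3), the half-width $\max_{j\le B}\widetilde{\mathcal D}_n^{(j)}$ has limiting level $B/(B+1)$.

**Remark 2.5.** As in [9], the bands are for $\mathbb Er_n$, and the bias is a separate matter. Condition (K.2) replaces the bounded variation assumed there. We do not treat unbounded $\psi$ or the Nadaraya–Watson ratio, and we prove no rate of convergence in (3)–(5).

## 3. PROOFS

After a linearization, the true and the corrected fields turn out to have exactly the same rate function at every point (§3.2). We then show that their exceedances cluster in the same way (§3.3–3.4), so that the centering never has to be computed. The discretization goes back to Pickands [19]. Exponential tilting combined with a local limit theorem is the method of Siegmund and Yakir [20]; see also [4, 18].

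### 3.1. A Poisson model

Put $\lambda=nh$ and $\eta=(L/\lambda)^{1/2}$. By (H.1–2), $L\to\infty$ and $\eta\to0$. All estimates are for large $n$, and $c,C$ denote positive constants that may change from line to line.

Let $\Pi$ be the point process formed by the vectors
$$
(y,\zeta,\xi^1,\dots,\xi^B)=\big(h^{-1/p}\mathbf X_i,\ \psi(\mathbf Y_i),\ Z_i^{(1)}-1,\dots,Z_i^{(B)}-1\big),\qquad i\le n.
$$
Its law is denoted by $\mathbb P$. Let $\nu$ be $n$ times the law of $(h^{-1/p}\mathbf X,\psi(\mathbf Y),\xi^1,\dots,\xi^B)$, where now the $\xi^j$ are iid with cumulant generating function $\Lambda$, and independent of $(\mathbf X,\mathbf Y)$. Let $P$ be the law under which $\Pi$ is Poisson with intensity $\nu$. We write $\Pi\phi$ and $\nu\phi$ for integrals, and $\|\cdot\|$ for the norm of $L^2(\nu)$. We also set $\xi^0=1$ and $\langle\xi\rangle=\sum_{j=0}^B|\xi^j|$.

**Lemma 3.1.** *Fix $m$ and $r_0$. Let $\mathcal R$ be a union of at most $m$ balls of radius $r_0$ centered in $h^{-1/p}\mathbf I$. Uniformly over $\mathcal R$ and over events $\mathcal A$ determined by the points with $y\in\mathcal R$,*
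$$
\mathbb P(\mathcal A)=(1+o(1))P(\mathcal A)+O(h^{m+1}).
$$

*Proof.* The law $\mathbb P$ is $P$ conditioned on there being $n$ points and, under (R.2), on each weight vector summing to $n$. Let $N_0$ count the points with $y\in\mathcal R$, let $\bar N=O(\lambda)$ be its mean, and let $N_j$ be the sum of their $j$th weights. Write $\pi(a,l)=e^{-a}a^l/l!$. On the events considered, the density of $\mathbb P$ with respect to $P$ is
$$
\frac{\pi(n-\bar N,n-N_0)}{\pi(n,n)}\prod_{j=1}^B\frac{\pi(n-N_0,n-N_j)}{\pi(n,n)}.
$$
Under (R.1) the product is absent, and only $N_0$ matters. By Bernstein's inequality, under either law, all the relevant $|N_j-\bar N|$ are at most $C\sqrt{\lambda L}=o(\sqrt n)$ outside an event of probability $O(h^{m+1})$. When these bounds hold, the density is $1+o(1)$ by Stirling's formula. ∎

Our index set is $\mathcal T=h^{-1/p}\mathbf I\times\{-1,1\}$. For $z=(x,\varsigma)$ put $k_z=\varsigma\zeta K(x-y)$. Let $|z-z'|$ equal $|x-x'|$ if the signs agree, and $\infty$ otherwise. Set $\rho=\rho(z,z')=\min(1,|z-z'|^{\beta/2})$. By (F.1) and (K.1–2),
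$$
\|k_z\|^2\asymp\lambda,\qquad\|k_z-k_{z'}\|^2\asymp\lambda\rho^2.\tag{6}
$$
For opposite signs, the lower bound holds because $K(x-\cdot)+K(x'-\cdot)$ has integral 2 and a support of bounded volume.

Let $K$ vanish outside the centered ball of radius $r_K$, and let $1_z$ be the indicator of $\{|y-x|\le r_K\}$. For a family of functions we write $\phi_z=O^\sharp(\delta)$ if
$$
|\phi_z|\le C\delta\langle\xi\rangle1_z,\qquad|\phi_z-\phi_{z'}|\le C\delta\langle\xi\rangle\{|k_z-k_{z'}|+\rho(1_z+1_{z'})\}.
$$
For a family of numbers, the same symbol means that they are bounded by $C\delta$ and that their increments are bounded by $C\delta\rho$.

Call an intensity $\nu'=\vartheta e^v\nu$ *admissible* if $\vartheta\in(0,1]$ is fixed and $|v|\le C\eta\langle\xi\rangle$. For such $\nu'$, for $\phi_z=O^\sharp(1)$ and for fixed $m\ge2$, (6) gives
$$
\nu'|\phi_z-\phi_{z'}|\le C\lambda\rho,\qquad\nu'|\phi_z-\phi_{z'}|^m\le C\lambda\rho^2,\qquad\nu'|\phi_z|^m\le C\lambda.\tag{7}
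$$
These bounds persist if a fixed power of $\langle\xi\rangle$ is inserted in the integrals.

**Lemma 3.2.** *Let $\phi_z=O^\sharp(1)$, and let $\Pi$ be Poisson with admissible intensity $\nu'$. For $a\in\mathcal T$, $0<r\le1$ and $s\ge1$, with probability at least $1-Ce^{-s}$,*
$$
|(\Pi-\nu')\phi_a|\le C(\sqrt{\lambda s}+s),\qquad\sup_{|z-a|\le r}|(\Pi-\nu')(\phi_z-\phi_a)|\le C(\sqrt{\lambda r^\beta s}+s).
$$

*Proof.* The first bound is Bernstein's inequality. For the second we use the following consequence of Theorem 6.8 of Massart [17]. Suppose that a countable class of functions satisfies $Q|\phi|^m\le m!\,\sigma_0^2\kappa^{m-2}/2$ for all $m\ge2$. Suppose also that, for each $\delta>0$, it is covered by $e^{H(\delta)}$ brackets whose widths satisfy the same bounds with $\delta$ in place of $\sigma_0$. Then, with probability at least $1-e^{-s}$, the supremum of the centered sums over $N$ independent observations from $Q$ is at most
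$$
C\Big\{\sqrt N\int_0^{\sigma_0}\sqrt{H(\delta)}\,d\delta+(\kappa+\sigma_0)H(\sigma_0)+\sigma_0\sqrt{Ns}+\kappa s\Big\}.
$$

Condition on the number $N$ of points with $|y-x_a|\le r_K+1$, whose mean is of order $\lambda$, and consider the functions $\pm(\phi_z-\phi_a)$. If $|z-z'|<r'$, then $\phi_z$ lies between $\phi_{z'}\pm C\langle\xi\rangle\{\omega(x'-y,r')+r'^{\beta/2}\}$. By (K.2) we may therefore take $\sigma_0=Cr^{\beta/2}$, $\kappa=C$ and $H(\delta)\le C\log(C\sigma_0/\delta)$. Countability is no restriction: apply the bound to the endpoints of the brackets of radius $r'$, and let $r'\to0$.

Finally, $|N-EN|\le C(\sqrt{\lambda s}+s)$ with probability at least $1-2e^{-s}$, and passing from conditional to unconditional centering costs at most $\sigma_0|N-EN|$. ∎

Cover $\mathcal T$ by $O(1/h)$ unit balls, take $s=2L$, and apply Lemma 3.1. For $\phi_z=O^\sharp(1)$, this gives
$$
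\mathbb P\Big(\sup_{z\in\mathcal T}|(\Pi-\nu)\phi_z|\le C\sqrt{\lambda L}\Big)\to1.\tag{8}
$$

We also need local bounds. Let $\Pi$ be Poisson with intensity $\nu'$, and let $U=(\Pi-\nu')v$, where $\nu'v^2\asymp L$ and $\nu'|v|^3=O(\eta L)$. The Berry–Esseen theorem for compound Poisson laws gives
$$
\sup_t\big|\Pr(U\le t)-\Phi(t/\sqrt{\nu'v^2})\big|\le C\,\frac{\nu'|v|^3}{(\nu'v^2)^{3/2}}=o(L^{-1/2}).\tag{9}
$$
In particular, $U$ falls in any unit interval with probability at most $CL^{-1/2}$.

Now let $\Xi$ be the supremum of $|(\Pi-\nu')\phi|$ over some class of functions, and let $\Xi'$ be its analogue for the intensity $\nu'/2$. Split $\Pi$ into two independent halves. If $\Xi>t$, the supremum for one half exceeds $t/2$. Applying the unit interval bound to the other half, we obtain
$$
\Pr(U\in[m,m+1],\ \Xi>t)\le CL^{-1/2}\Pr(\Xi'>t/2)\qquad\text{for all }m,t.\tag{10}
$$

### 3.2. The common rate function

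Let $u\asymp\sqrt{\lambda L}$. Put $\bar\theta_z=u/\|k_z\|^2$ and $\bar v_z=\bar\theta_zk_z$. Then $\bar\theta_z\asymp\eta$ and $\bar\theta_z=O^\sharp(\eta)$. Expanding the square and using (6), we find
$$
\|\bar v_z-\bar v_{z'}\|=\frac{u\|k_z-k_{z'}\|}{\|k_z\|\,\|k_{z'}\|}\asymp\sqrt L\,\rho.\tag{11}
$$
Write $\Gamma(t)=t\Lambda'(t)-\Lambda(t)$. We define $\theta_z$, and then $t_z$, by
$$
\nu\big[k_z(e^{\theta_zk_z}-1)\big]=u,\qquad
\nu\big[\{\Gamma(t_zk_z)+\Lambda_0(\theta_zk_z)\}e^{\Lambda_0(\theta_zk_z)}\big]=\theta_zu.\tag{12}
$$
The functions $\Lambda,\Lambda_0,\Gamma$ are analytic near $0$ and equal to $t^2/2+O(t^3)$. Substituting $\theta_z=w\bar\theta_z$ turns the first equation into $w+\eta\Psi_z(w)=1$. Here $\Psi_z$ and $\Psi_z'$ are uniformly bounded on $[1/2,2]$, and $|\Psi_z-\Psi_{z'}|\le C\rho$ by (7). Its unique root in this interval is thus $1+O^\sharp(\eta)$. Substituting $t_z=w\theta_z$ turns the second equation into $w^2+\eta\Psi_z(w)=1$, for another function with the same properties. Hence
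$$
\theta_z=\bar\theta_z+O^\sharp(\eta^2),\qquad t_z=\bar\theta_z+O^\sharp(\eta^2).
$$
Consequently, the rate function $\mathcal I_z(u)=\theta_zu-\nu(e^{\theta_zk_z}-1-\theta_zk_z)$ satisfies
$$
\mathcal I_z=\tfrac12\|\bar v_z\|^2+O^\sharp(\eta L)\asymp L,\qquad u\,\partial_u\mathcal I_z=\theta_zu=2\mathcal I_z(1+O(\eta)).\tag{13}
$$

For $1\le j\le B$, define
$$
\begin{aligned}
v_z^0&=\theta_zk_z,&U_z^0&=\theta_z\{(\Pi-\nu)k_z-u\},\\
v_z^j&=t_z\xi^jk_z-\Lambda(t_zk_z)+\Lambda_0(\theta_zk_z),&U_z^j&=\Pi v_z^j-\theta_zu.
\end{aligned}
$$
Put $\nu_z^j=e^{v_z^j}\nu$. Then, for every $0\le j\le B$,
$$
v_z^j=\xi^j\bar v_z+O^\sharp(\eta^2),\tag{14}
$$
$$
U_z^j=(\Pi-\nu_z^j)v_z^j,\qquad U_z^j+\mathcal I_z=\Pi v_z^j-\nu(e^{v_z^j}-1).\tag{15}
$$
For $j=0$, (15) follows from the first equation in (12). For $j\ge1$, integrate over $\xi^j$ first. Since $e^{\Lambda_0(t)}=e^t-t$, we get $\nu(e^{v_z^j}-1)=\nu(e^{\theta_zk_z}-1-\theta_zk_z)$. The second equation in (12) says that $\nu_z^jv_z^j=\theta_zu$.

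Let $P_z^j$ be the Poisson law with intensity $\nu_z^j$. By (15), $U_z^j$ is centered under $P_z^j$, and
$$
dP=e^{-\mathcal I_z-U_z^j}\,dP_z^j.\tag{16}
$$
The purpose of the correction is that $\mathcal I_z$ in (16) does not depend on $j$. We drop the index $j$ when it is fixed. With $\Delta=v_z-v_a$, (15) also yields
$$
U_z-U_a=\mathcal I_a-\mathcal I_z+(\Pi-\nu_a)\Delta-\nu_a(e^\Delta-1-\Delta).\tag{17}
$$

We now relate these linear fields to our statistics. Write $D^0=\lambda\mathcal D_n$ and $D^j=\lambda\widetilde{\mathcal D}_n^{(j)}$. For $j\ge1$, set
$$
F_1(t)=\Pi\{t\xi^jk_z-\Lambda(tk_z)\},\qquad F_0(t)=tu-\Pi\Lambda_0(tk_z),\qquad\widehat U_z=\max_{[0,\tau]}F_1-\max_{[0,\tau]}F_0 .
$$
The first maximum equals $\mathcal E$ when the sign of $z$ is that of $S^*$, and equals $0$ otherwise. The second maximum is positive. Thus (2) gives
$$
D^j>u\iff\widehat U_z>0\text{ for some }z\in\mathcal T.\tag{18}
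$$
Introduce the following two families, which are $O^\sharp(\eta)$ and do not involve $\xi$:
$$
\phi_z^{(0)}=k_z\Lambda_0'(\theta_zk_z),\qquad\phi_z^{(1)}=\{\Gamma(t_zk_z)+\Lambda_0(\theta_zk_z)\}/t_z .
$$
Put $T_z=\max_{l=0,1}|(\Pi-\nu_z)\phi_z^{(l)}|$. For $j=0$ we take $\widehat U_z=U_z$ and $T_z=0$, so that (18) still holds.

**Lemma 3.3.** *There is a constant $C_0$ such that, with $\mathbb P$-probability tending to 1, the quantities $\Theta_z:=2C_0T_z^2/\lambda$ satisfy, for all $z\in\mathcal T$, $\Theta_z\le L$ and*
$$
U_z>\Theta_z\ \Longrightarrow\ \widehat U_z>0\ \Longrightarrow\ U_z>-\Theta_z .
$$

*Proof.* Let $j\ge1$. By (8), and because $|(\nu-\nu_z)\phi_z^{(l)}|\le C\eta^2\lambda=CL$, we may assume that $\Pi k_z^2\ge c\lambda$ and $T_z\le CL$ for all $z$. Then $\Theta_z=O(\eta^2L)$, and $F_0'',F_1''\le-c\lambda$ on $[0,\tau]$.

We have $U_z=F_1(t_z)-F_0(\theta_z)$. By (12), $\nu_z\phi_z^{(0)}=u$ and $\nu_z\phi_z^{(1)}=\theta_zu/t_z$, so that
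$$
F_0'(\theta_z)=-(\Pi-\nu_z)\phi_z^{(0)},\qquad F_1'(t_z)=U_z/t_z-(\Pi-\nu_z)\phi_z^{(1)}.
$$
Strong concavity gives $0\le\max F_l-F_l(t)\le CF_l'(t)^2/\lambda$. Hence, for a suitable $C_0$,
$$
U_z-\Theta_z/2\le\widehat U_z\le U_z+C_0U_z^2/L+\Theta_z/2.\tag{19}
$$
The first implication follows.

For the second, hold the data fixed and regard $\Pi(\xi^jk_z)$ as a real variable. The bounds (19) hold for all its values. Moreover, $U_z$ is an increasing affine function of it, $\widehat U_z$ is nondecreasing, and $\Theta_z$ is constant. When $U_z=-\Theta_z$, (19) gives $\widehat U_z\le0$, because $\Theta_z=o(L)$. So $\widehat U_z\le0$ whenever $U_z\le-\Theta_z$. ∎

### 3.3. Choice of the level and discretization

Put $b=L^{-1/\beta}$, and divide $\mathcal T$ into congruent boxes $\mathcal Q$ with sides between $b$ and $2b$. There are $e^{L(1+o(1))}$ of them. Set
$$
\Sigma(u)=L^{-1/2}\sum_{\mathcal Q}\sup_{z\in\mathcal Q}e^{-\mathcal I_z(u)} .
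$$
With $\mathbf x=h^{1/p}x$, we have $\|k_z\|^2/\lambda=\int K^2(t)g(\mathbf x-h^{1/p}t)\,dt$. By (F.2), this is uniformly at most $\sigma^2+o(1)$. By Lebesgue's differentiation theorem, it tends to $g(\mathbf x)\int K^2$ for almost every $\mathbf x$. So, for each $\delta>0$, it exceeds $\sigma^2-\delta$ somewhere in a proportion of the boxes that stays bounded away from $0$.

By (13) it follows that $\log\Sigma(t\sigma\sqrt{2\lambda L})=(1-t^2+o(1))L$ for each $t>0$. By continuity, there is
$$
u_n\sim\sigma\sqrt{2\lambda L}\qquad\text{with}\qquad\Sigma(u_n)=1.
$$
Put $w_z=L^{-1/2}e^{-\mathcal I_z(u_n)}$. Since $\min_z\mathcal I_z(u_n)\ge(1-o(1))L$, we have $\max_zw_z\le h^{1-o(1)}$.

Fix $s_0,\dots,s_B\in\mathbb R$. From now on, the $j$th field of §3.2 is built at the level $u^j=u_ne^{s_j/(2L)}$. By (13), uniformly in $z$,
$$
\mathcal I_z(u^j)=(1+s_j/L)\,\mathcal I_z(u_n)+o(1).\tag{20}
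$$

The function $\mathcal I_z$ may vary considerably over a distance $b$, so we adapt the net to it. Fix a small $\varepsilon>0$. Select a minimizer $a$ of $\mathcal I_z(u_n)$ on $\mathcal T$, remove the points with $|z-a|<\varepsilon b$, and repeat on the remaining compact set. This produces an ordered, $\varepsilon b$-separated finite set $A$. The sets $\mathcal C_a$ removed at the successive steps partition $\mathcal T$, and $\mathcal I_z(u_n)\ge\mathcal I_a(u_n)$ on $\mathcal C_a$. Each box contains $O(\varepsilon^{-p})$ points of $A$, so that
$$
\sum_{a\in A}w_a\le C\varepsilon^{-p},\qquad|A|\le L^C/h.\tag{21}
$$
Call $a$ *relevant* if $\mathcal I_a(u_n)\le L+\sqrt L$. The other points of $A$ have total weight $o(1)$. For relevant points, $\mathcal I_a(u_n)\sim L$ and $\mathcal I_a(u^j)=\mathcal I_a(u_n)+s_j+o(1)$.

**Lemma 3.4.** *Let $\delta=\varepsilon^{\beta/4}$. For each $j$, the implications*
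$$
\max_{a\in A}U_a^j>2\delta\ \Longrightarrow\ D^j>u^j\ \Longrightarrow\ \max_{a\in A}U_a^j>-2\delta
$$
*hold outside an event of $\mathbb P$-probability at most $Ce^{-s_j}\varepsilon^{-p}e^{-c/\delta}+o(1)$, where $c,C$ do not depend on $\varepsilon$ or $s_j$.*

*Proof.* Set
$$
\Omega_a=\sup_{z\in\mathcal C_a}|(\Pi-\nu_a)(v_z-v_a)|+\min\Big\{L,\sup_{z\in\mathcal C_a}\Theta_z\Big\}.
$$
We apply Lemma 3.2 with $r=\varepsilon b$ and $s\ge1$. It bounds the first term by $C(\delta^2+\eta)s$. For $s\le\lambda$, it bounds $\sup_{\mathcal C_a}|(\Pi-\nu_a)\phi_z^{(l)}|$ by $C\sqrt{Ls}$. In addition, (7) gives $|(\nu_z-\nu_a)\phi_z^{(l)}|\le CL\rho\le C\sqrt L$ on $\mathcal C_a$. The second term is therefore at most $C\eta^2s$, and this is trivially true for $s>\lambda$.

Lemma 3.2 also holds for the intensity $\nu_a/2$. So (10) yields, once $\eta\le\delta^2$,
$$
P_a(U_a\in[m,m+1],\ \Omega_a>t)\le CL^{-1/2}e^{-ct/\delta^2}\qquad(m\in\mathbb Z,\ t\ge0).
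$$
By (16), the event $\mathcal B_a=\{U_a+\Omega_a>-1,\ \Omega_a>\delta\}$ satisfies, for small $\varepsilon$,
$$
P(\mathcal B_a)\le CL^{-1/2}e^{-\mathcal I_a(u^j)}\sum_{m\in\mathbb Z}e^{-m-c\max(\delta,-m-2)/\delta^2}\le CL^{-1/2}e^{-\mathcal I_a(u^j)}e^{-c/\delta}.
$$
Summing over $A$, and using (20), (21) and Lemma 3.1, we obtain the stated bound for $\mathbb P(\bigcup_a\mathcal B_a)$.

Suppose that no $\mathcal B_a$ occurs, and that the conclusions of Lemma 3.3 hold. If $U_a>2\delta$, then $\Theta_a\le\Omega_a\le\delta$, and so $\widehat U_a>0$. Conversely, let $\widehat U_z>0$ with $z\in\mathcal C_a$. Then $U_z>-\Theta_z$, and (17) and (20) give $U_a+\Omega_a>-o(1)$. Hence $\Omega_a\le\delta$ and $U_a>-2\delta$. Now apply (18). ∎

### 3.4. Exceedances on the net

**Lemma 3.5.** *For $z,z'\in\mathcal T$ and $0\le j,j'\le B$, put $\bar\rho=\rho(z,z')$ if $j=j'$, and $\bar\rho=1$ otherwise. Then*
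$$
P(U_z^j>-1,\ U_{z'}^{j'}>-1)\le C\sqrt{w_zw_{z'}}\,e^{-cL\bar\rho^2}.
$$
*In particular, $P(U_z^j>-1)\le Cw_z$.*

*Proof.* Abbreviate the two sets of quantities by $v,U,\mathcal I$ and $v',U',\mathcal I'$. Put $U^\circ=(U+U')/2$ and $\mathcal H=\frac12\|e^{v/2}-e^{v'/2}\|^2$. Let $E^\circ$ refer to the Poisson law with intensity $e^{(v+v')/2}\nu$. By (15), the log-density of this law with respect to $P$ is $U^\circ+(\mathcal I+\mathcal I')/2+\mathcal H$. The probability to be bounded is thus at most
$$
e^{-(\mathcal I+\mathcal I')/2-\mathcal H}\,E^\circ\big[e^{-U^\circ};\,U^\circ>-1\big].
$$
By (7), (11), (14) and the orthonormality of $\xi^0,\dots,\xi^B$, we have $\mathcal H\ge cL\bar\rho^2$. If $\bar\rho$ is below a small constant, then $U^\circ$ has variance of order $L$, and the expectation is $O(L^{-1/2})$ by (9). Otherwise we bound the expectation by $e$, and absorb a factor $\sqrt L$ by decreasing $c$. ∎

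Fix $R\ge1$. For $a\in A$, let $A_a$ consist of the points $a'\in A$ selected before $a$ with $|a'-a|\le Rb$. Its cardinality is bounded in terms of $\varepsilon$ and $R$. Let $(\mathcal W_{a'})_{a'\in A_a}$ be a centered Gaussian vector whose covariance is the Gram matrix of the functions $\bar v_{a'}-\bar v_a$ in $L^2(\nu)$. With all quantities taken at the level $u_n$, define
$$
H_a=(4\pi)^{-1/2}E\Big(1-\max_{a'\in A_a}\exp\big\{\mathcal I_a-\mathcal I_{a'}+\mathcal W_{a'}-\tfrac12\operatorname{Var}\mathcal W_{a'}\big\}\Big)_+ ,
$$
where an empty maximum is $0$. This number does not depend on $j$ or $s_j$, and it is nonincreasing in $R$.

**Lemma 3.6.** *For fixed $|\gamma|\le1$, uniformly over relevant $a$,*
$$
P\big(U_a^j>\gamma,\ U_{a'}^j\le\gamma\text{ for all }a'\in A_a\big)=w_ae^{-s_j-\gamma}(H_a+o(1)).
$$

*Proof.* Call the event $\mathcal A$. By (16), we must show that
$$
\sqrt L\,E_a[e^{-U_a};\mathcal A]=e^{-\gamma}H_a+o(1)\tag{22}
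$$
along any sequence of relevant points. Passing to a subsequence, we may assume that $|A_a|$ is constant, that the Gram matrix converges, and that each $\mathcal I_a-\mathcal I_{a'}$ converges in $[0,\infty]$. The points of $A_a$ are relevant, so these limits are the same at the levels $u_n$ and $u^j$.

Put $W_{a'}=(\Pi-\nu_a)(v_{a'}-v_a)$. Since $\rho(a,a')=O(L^{-1/2})$, formulas (7), (14) and (17) give
$$
U_{a'}-U_a=\mathcal I_a-\mathcal I_{a'}+W_{a'}-\tfrac12\|\bar v_{a'}-\bar v_a\|^2+o(1),\tag{23}
$$
with a nonrandom remainder. They also show that, under $P_a$, the covariance matrix of $W$ differs from the Gram matrix by $o(1)$.

Suppose that some $\mathcal I_a-\mathcal I_{a'}\to\infty$. Then $H_a\to0$, and $\mathcal A$ forces $W_{a'}$ below a level tending to $-\infty$. So (22) follows from (10) and Chebyshev's inequality.

Suppose now that all the limits are finite. Under $P_a$ we have $\operatorname{Var}U_a\sim2L$. By (14), and by the increment bound in (13),
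$$
2\operatorname{Cov}(U_a,W_{a'})=\|\bar v_{a'}\|^2-\|\bar v_a\|^2-\|\bar v_{a'}-\bar v_a\|^2+O(\eta\sqrt L)=O(1+\eta\sqrt L).
$$
Also $\nu_a|v_{a'}-v_a|^3=O(\eta)$. By Lyapunov's theorem, $(U_a/\sqrt{2L},W)$ converges in law to $(\mathcal N,\mathcal W)$. Here $\mathcal W$ has the limiting Gram matrix as its covariance, and $\mathcal N$ is standard normal and independent of $\mathcal W$.

We claim that, for each bounded interval $\mathcal J$ and each bounded Lipschitz function $\chi$,
$$
\sqrt{4\pi L}\,E_a[1_{\mathcal J}(U_a)\chi(W)]\to|\mathcal J|\,E\chi(\mathcal W).\tag{24}
$$
Split $\Pi$ into independent parts with intensities $(1-\vartheta)\nu_a$ and $\vartheta\nu_a$, where $0<\vartheta<1/2$. Write accordingly $U_a=U'+U''$ and $W=W'+W''$. Conditioning on the second part and applying (9) to $U'$, we see that replacing $W$ by $W'$ changes the left side of (24) by at most $CE|W''|\le C\sqrt\vartheta$. Next, condition on the first part and apply (9) to $U''$. With $\varphi_\vartheta$ denoting the $N(0,\vartheta)$ density, we get
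$$
\sqrt{2L}\,E_a[1_{\mathcal J}(U_a)\chi(W')]=|\mathcal J|\,E_a\Big[\varphi_\vartheta\Big(\frac{U'}{\sqrt{2L}}\Big)\chi(W')\Big]+o(1)\to\frac{|\mathcal J|}{\sqrt{2\pi}}E\chi(\sqrt{1-\vartheta}\,\mathcal W).
$$
Letting $\vartheta\to0$ proves (24).

The event $\mathcal A$ is $\{\gamma<U_a\le\gamma-V\}$, where $V=\max_{A_a}(U_{a'}-U_a)$ is given by (23), and $V=-\infty$ if $A_a$ is empty. The boundary of the limiting region is null for the product of Lebesgue measure and the law of $\mathcal W$. Large values of $U_a$ contribute negligibly to (22), by (9). Since the integral of $e^{-t}$ over $\gamma<t\le\gamma-V$ is $e^{-\gamma}(1-e^V)_+$, (24) implies (22). ∎

### 3.5. Proof of Theorem 2.1 and Corollary 2.2

It suffices to show that every subsequence has a further subsequence along which the conclusions of the theorem hold. By (21) and diagonal extraction, we may assume that $\sum_aw_aH_a\to\mu(\varepsilon,R)$ for all small rational $\varepsilon$ and all integers $R\ge1$. Put $\mu(\varepsilon)=\lim_{R\to\infty}\mu(\varepsilon,R)<\infty$.

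Fix $\varepsilon$ and $|\gamma|\le1$. Order the indices $i=(a,j)$ lexicographically, and write $U_i=U_a^j$. Call two distinct indices *neighbors* if $|x_a-x_{a'}|\le2r_K$, whatever their signs and values of $j$. Define
$$
\mathcal F_i=\{U_i>\gamma,\text{ and }U_{i'}\le\gamma\text{ for all earlier neighbors }i'\text{ of }i\},\qquad N=\sum_i1_{\mathcal F_i}.
$$
Then $N=0$ if and only if all the $U_i$ are at most $\gamma$.

The event $\mathcal F_i$ is contained in the event of Lemma 3.6. They differ only if $U_i>\gamma$ and $U_{i'}>\gamma$ for a neighbor with $j'\ne j$ or $|a'-a|>Rb$. By Lemma 3.5, the inequality $2\sqrt{w_aw_{a'}}\le w_a+w_{a'}$, and (21), the total $P$-probability of these differences is at most
$$
C_\varepsilon\sum_{l\in\mathbb Z^p,\ |l|>R-C}e^{-c|l|^\beta}+o(1).
$$
Letting $n\to\infty$ and then $R\to\infty$, we conclude that
$$
\sum_iP(\mathcal F_i)\to\bar\mu:=\mu(\varepsilon)e^{-\gamma}\sum_{j=0}^Be^{-s_j}.
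$$

Consider the $m$th factorial moment of $N$ under $P$, as a sum over $m$-tuples of distinct indices. Tuples containing two neighbors contribute $0$. For tuples whose locations are more than $6r_K$ apart, the events $\mathcal F_i$ are independent. For the remaining tuples the variables $U_i$ are still independent, so each such tuple contributes at most $C^m\prod w_a$. The sum of $\prod w_a$ over all tuples with two locations within $6r_K$ of each other is at most $C_\varepsilon L^C\max_aw_a$, which tends to $0$.

The factorial moment therefore tends to $\bar\mu^m$. By Lemma 3.1 the same holds under $\mathbb P$, since $(L^C/h)^mh^{m+1}\to0$. Thus $N$ is asymptotically Poisson, and
$$
\mathbb P\big(U_a^j\le\gamma\text{ for all }a,j\big)\to\exp\Big(-\mu(\varepsilon)e^{-\gamma}\sum_je^{-s_j}\Big).\tag{25}
$$
Let $\varepsilon\to0$ along a sequence for which $\mu(\varepsilon)\to\mu\in[0,\infty]$. Lemma 3.4 and (25), with $\gamma=\pm2\delta$, give
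$$
\mathbb P\big(D^j\le u_ne^{s_j/(2L)},\ 0\le j\le B\big)\to\exp\Big(-\mu\sum_je^{-s_j}\Big).\tag{26}
$$

It remains to check that $0<\mu<\infty$. Fix one small $\varepsilon$ and take all the $s_j$ large. By Lemma 3.4 and (25), the limit in (26) is then at least $1/2$. So $\mu<\infty$.

Next take $s_0=0$, and let $z_{\mathcal Q}$ maximize $w_z$ on the closure of $\mathcal Q$, so that $\sum w_{z_{\mathcal Q}}=1$. Let $N'$ count the boxes with $U^0_{z_{\mathcal Q}}>0$. By (9) and (16), $P(U_z^0>0)\ge cw_z$, so the mean of $N'$ is at least $c$. By Lemma 3.5, and by independence at distances above $2r_K$, its second moment is at most $C$. Lemma 3.1 transfers both bounds to $\mathbb P$. The Cauchy–Schwarz inequality gives $\mathbb P(D^0>u_n)\ge\mathbb P(N'>0)\ge c$, and so $\mu>0$.

By (26), $2L\log(\lambda d_n/u_n)\to\log\mu$. This gives both (3) and $d_n\sim u_n/\lambda$, and proves Theorem 2.1.

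Since $\mathbb P(G_0-G_1\le s)=1/(1+e^{-s})$, (4) follows from (3) with $B=1$. By (3) with $B=2$, the variable $\mathbb P(2L\log(\widetilde{\mathcal D}_n/d_n)\le s\mid\text{data})$ has mean tending to $\exp(-e^{-s})$ and second moment tending to $\exp(-2e^{-s})$. It therefore converges in probability to $\exp(-e^{-s})$. Monotonicity, and the continuity of the limit, make this convergence uniform in $s$, which proves (5). ∎

### 3.6. Proof of Proposition 2.3

By (8), with probability tending to 1 and uniformly on $\mathbf I$,
$$
|S^*|\le C\sqrt{\lambda L},\qquad V_m:=\sum_ik_i^m=\lambda\Big(f(\mathbf x)\int K^m+o(1)\Big)\quad(m=2,4).
$$
Consider a point where $S^*\ne0$, and put $\bar t=|S^*|/V_2=O(\eta)$. Then $\mathcal E\sim V_2\bar t^2/2$, uniformly.

If $\Lambda_0$ is replaced by $\Lambda$ in (2), the infimum equals $|S^*|$, by (1). The minimizers of the two problems solve $\sum\Gamma(\varsigma tk_i)=\mathcal E$ and the analogous equation for $\Lambda_0$, so both are equivalent to $\bar t$. The difference of the two infima lies between the values of $t^{-1}\sum(\Lambda-\Lambda_0)(\varsigma tk_i)$ at these two minimizers.

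Under (R.2), $\Lambda_0=\log(1+\Lambda)$, and hence $(\Lambda-\Lambda_0)(t)=t^4/8+O(t^5)$. Therefore, uniformly,
$$
\log\frac{|S^*|}{\widetilde S}\sim\frac{S^{*2}V_4}{8V_2^3}=O(\eta^2).\tag{27}
$$

For $\delta>0$, cover $\{\mathbf x\in\mathbf I:f(\mathbf x)\le M-\delta\}$ by finitely many boxes on which $f\le M-\delta/2$, and apply Theorem 2.1 to each of them. Together with (27), this shows that the suprema of both $|S^*|$ and $\widetilde S$ may be restricted to points where $f=M+o_{\mathbb P}(1)$ and $S^{*2}=(2+o_{\mathbb P}(1))\sigma^2\lambda L$. At such points, (27) equals $(1+o_{\mathbb P}(1))\Delta_n/(2L)$. This proves the first assertion, and the coverage formula follows from (3).

Finally, $L^2/(nh)\to0$ is equivalent to $\log^2n/(nh)\to0$. Indeed, both ratios tend to $0$ along indices with $h\ge n^{-1/2}$, and $L\asymp\log n$ along the others. ∎
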